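# From Local to Global Hyperbolicity in Graphs Without Long Isometric Cycles: The Optimal Factor 11/5 at Large Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric hyperbolicity of a node, used by Lee, Ji and Tay to select embedding spaces, is the four-point Gromov hyperbolicity of its $k$-hop neighborhood. We study how well these local values control the hyperbolicity of the whole graph. Suppose that a connected unweighted graph has no isometric cycle longer than $2k$, that its $k$-hop neighborhoods are $\delta$-hyperbolic, and that $k\ge 46\delta+7$. For every half-integer $\delta\ge0$, we determine the largest possible hyperbolicity of the graph. It is at most $11\delta/5$, with equality when $5$ divides $2\delta$, and it does not decrease as $k$ grows. Moreover, no function of the $k$-hop neighborhoods approximates hyperbolicity within a factor below $11/5$. As a consequence, the bound $300\delta$ in Coulon's form of Gromov's Cartan–Hadamard theorem can be replaced by $11\delta/5$ under the same hypotheses, and this constant is optimal.

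## I. Introduction

Gromov hyperbolicity [2] measures how far a metric is from a tree metric. In graph learning, it often serves to decide whether a dataset should be embedded in a hyperbolic space. A graph neural network of fixed depth, however, sees only a bounded neighborhood of each node. Lee, Ji and Tay [1] therefore assign to each node $v$ the hyperbolicity $\delta_v$ of its $k$-hop neighborhood, and use the distribution $\mu_G$ of these values to guide their model. They observe on the Cora and Airport datasets that the local and global values can suggest different geometries.

This raises the question of how much the numbers $\delta_v$ reveal about the global value $\delta_G$. Without further assumptions they give no upper bound, since every small neighborhood in a long cycle is a path. Once long isometric cycles are excluded, one might expect the local bound to become global as $k$ grows.

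We show that a loss persists at every large radius, and we compute it exactly. For a half-integer $\delta\ge 0$, meaning that $2\delta$ is an integer, let

$$
\Phi(\delta)=\delta+\frac12\max\big\{\min(2p,3q):\ p,q\in\mathbb Z_{\ge0},\ p+q=2\delta\big\}. \tag{1}
$$

If $k\ge46\delta+7$, all $\delta_v\le\delta$, and no isometric cycle is longer than $2k$, then $\delta_G\le\Phi(\delta)\le 11\delta/5$ (Theorem 1). The value $\Phi(\delta)$ is attained for all such $\delta$ and $k$. It is attained even by a graph with exactly the same $k$-hop neighborhoods as a $\delta$-hyperbolic graph (Theorem 2).

The nearest earlier results are the versions of Gromov's local-to-global theorem, which assume some form of simple connectivity. Gromov's statement [2], as recorded in [5, Theorem 9.4], passes from $\delta$-hyperbolic balls of radius $10^5\delta$ to the global bound $200\delta$. Following Delzant and Gromov [3], Coulon [4, Theorem A.1] proves the bound $300\delta$ for length spaces at radius greater than $10^7\delta$. For weakly modular graphs, Chalopin, Chepoi, Papasoglu and Pecatte [6] obtain $736\delta+368$ at radius $10\delta+5$, which is a smaller radius than ours. Graphs with hyperbolicity at most $1/2$ were characterized by Bandelt and Chepoi [7], so the new cases are those with $\delta\ge1$.

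Our results go beyond these in three respects. First, the bound is exact, and it yields the optimal constant in Coulon's theorem. Second, the examples limit every statistic of $k$-hop neighborhoods, including $\mu_G$. Third, the proof explains the constant. When a large quadruple is shrunk, each of its four points must charge a loss to one of two distance sums, and $11/5$ comes from the best way to divide these losses.

## II. Background

This section fixes notation and recalls the tools that we use. Graphs are connected, simple and unweighted, and may be infinite. A subgraph is *isometric* if its path metric agrees with that of the ambient graph.

### A. The four-point condition

Four points of a metric space determine the three sums

$$
d(x,y)+d(z,w),\qquad d(x,z)+d(y,w),\qquad d(x,w)+d(y,z).
$$

Their *defect* is half the difference between the two largest sums. The hyperbolicity $\delta_X$ of a space $X$ is the supremum of all defects, and $X$ is *$\delta$-hyperbolic* if $\delta_X\le\delta$. In terms of the Gromov product $(x|y)_o=\frac12(d(o,x)+d(o,y)-d(x,y))$, a quadruple with defect at most $\delta$ satisfies

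$$
(x|z)_o\ge\min\{(x|y)_o,(y|z)_o\}-\delta. \tag{2}
$$

For a graph we use quadruples of vertices, so defects are half-integers. Admitting interior points of edges, as in the continuity result of [1], changes the hyperbolicity by at most $2$.

We use three elementary facts; see [8] for the last two.

- **(F1)** Moving one point by a distance $\eta$ changes a defect or a Gromov product by at most $\eta$.
- **(F2)** A cycle of length $n$ has hyperbolicity at least $(n-3)/4$. Hence isometric cycles of $G$ have length at most $4\delta_G+3$.
- **(F3)** Gluing two graphs at one vertex gives a graph whose hyperbolicity is the larger of the two.

### B. Geometric hyperbolicity of a node

Fix an integer $k\ge1$. As in [1], let $G_v$ be the subgraph induced by the ball $B(v,k)$, with its own path metric, and put $\delta_v=\delta_{G_v}$. We regard $G_v$ as rooted at $v$. For finite $G$, the distribution $\mu_G$ is the empirical distribution of the values $\delta_v$.

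### C. Injective hulls

Our examples use the integer version of the injective hull of Isbell [9] and Dress [10]. Let $Y$ be a finite metric space with integer distances. Its *hull* is the finite graph $H$ whose vertices are the functions $f:Y\to\mathbb Z$ with

$$
f(u)=\max_{v\in Y}\big(d(u,v)-f(v)\big)\quad\text{for all }u\in Y. \tag{3}
$$

Two vertices are adjacent if $\|f-g\|_\infty=1$. We identify $u\in Y$ with $d(u,\cdot)$, and call a maximizer in (3) a *partner* of $u$ for $f$. The next lemma is known [11], [12]. We include its short proof.

**Lemma 1.** *In $H$ we have $d(f,g)=\|f-g\|_\infty$, and $d(f,u)=f(u)$ for $u\in Y$. Pairwise intersecting balls have a common vertex, and nonempty intersections of balls induce isometric subgraphs. Moreover, $\delta_H=\delta_Y$.*

*Proof.* By (3),

$$
\max_{u,v}\big(d(u,v)-f(u)-g(v)\big)=\max(f-g)=\max(g-f)=\|f-g\|_\infty. \tag{4}
$$

In particular, $\|f-d(u,\cdot)\|_\infty=f(u)$.

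Suppose that $\|f_i-f_j\|_\infty\le r_i+r_j$ for integers $r_i\ge0$. By (4), the function $g=\min_i(f_i+r_i)$ satisfies $g(u)+g(v)\ge d(u,v)$ for all $u,v$. A pointwise minimal integer function $f\le g$ with this property satisfies (3), and (4) gives $\|f-f_i\|_\infty\le r_i$. Taking two centers $f_1\neq f_2$ with radii $1$ and $\|f_1-f_2\|_\infty-1$ yields the distance formula by induction. Adding these two balls to a family of balls containing $f_1,f_2$ shows that the intersection of the family is isometric.

Finally, choose $u_1,u_2$ attaining (4) for $f_1,f_2$, and $u_3,u_4$ attaining it for $f_3,f_4$. Subtract $\sum_i f_i(u_i)$ from both sides of the four-point inequality for the $u_i$. By (4), the result implies the same inequality for the $f_i$. ∎

## III. Local and Global Hyperbolicity

We first pass from neighborhoods to short quadruples. We then solve the balancing problem behind (1) and state the two main results.

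### A. Short quadruples

**Definition 1.** The *perimeter* of a quadruple of vertices is the length of a shortest closed walk through them, that is, the total of its two smallest sums. Let $\delta_G^{(k)}$ be the largest defect of a quadruple of perimeter at most $2k$.

**Lemma 2.** *The number $\delta_G^{(k)}$ is determined by the rooted graphs $G_v$, and $\delta_G^{(k)}\le\min\{\delta_G,\sup_v\delta_v\}$.*

*Proof.* Let $v,x,y$ belong to a quadruple of perimeter at most $2k$. A vertex on a geodesic from $x$ to $y$ is within distance $\frac12(d(v,x)+d(x,y)+d(y,v))\le k$ of $v$. So the quadruple has the same distances in $G_v$ as in $G$. Conversely, a quadruple of perimeter at most $2k$ in $G_v$ has perimeter at most $2k$ in $G$. ∎

### B. Balancing four losses

For an integer $m\ge0$, let $M(m)$ be the maximum of $\min(2p,3q)$ over nonnegative integers with $p+q=m$. Thus $2\Phi(\delta)=2\delta+M(2\delta)$. Since $\min(2p,3q)\le\frac35(2p)+\frac25(3q)$, we have $M(m)\le6m/5$, with equality when $5$ divides $m$. The first values of $\Phi$ are as follows.

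| $\delta$ | 0 | 1/2 | 1 | 3/2 | 2 | 5/2 | 3 | 7/2 | 4 | 9/2 | 5 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\Phi(\delta)$ | 0 | 1/2 | 2 | 3 | 4 | 11/2 | 6 | 15/2 | 17/2 | 19/2 | 11 |

**Lemma 3.** *Let $p_i,q_i$, $1\le i\le4$, be nonnegative integers with $p_i+q_i\le m$. There is a set $S\subseteq\{1,2,3,4\}$ such that $\sum_{i\in S}p_i\le M(m)$ and $\sum_{i\notin S}q_i\le M(m)$.*

*Proof.* Write $M=M(m)$. We may assume that $p_i+q_i=m$. If $m\le1$, take $S=\{i:p_i=0\}$. Otherwise $M\ge m$, as the choice $p=\lceil m/2\rceil$ shows.

Say that $i$ has type I if $2p_i>M$, and type II if $2q_i>M$. By the definition of $M$, type I forces $3q_i\le M$ and type II forces $3p_i\le M$. So no index has both types.

If three indices have type I, let $S$ consist of the fourth. If three indices have type II, let $S$ consist of these three. In the remaining case, let $S$ have two elements, including every index of type II and none of type I. ∎

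**Theorem 1.** *Let $\delta\ge0$ be a half-integer and let $k\ge46\delta+7$. Suppose that $G$ has no isometric cycle longer than $2k$. If $\delta_G^{(k)}\le\delta$, and in particular if $\delta_v\le\delta$ for every $v$, then*

$$
\delta_G\le\Phi(\delta)\le\tfrac{11}{5}\delta .
$$

The proof is in Appendix A.

### C. Graphs attaining the bound

For $\delta\le1/2$ we have $\Phi(\delta)=\delta$, and the bound is attained by an edge or by a $5$-cycle. The other cases are settled by the next theorem, proved in Appendix B.

**Theorem 2.** *Let $\delta\ge1$ be a half-integer and let $k\ge46\delta+7$. There are finite graphs $G$ and $G'$ with the following properties.*

*(a) A bijection between their vertex sets preserves the rooted $k$-hop neighborhoods up to isomorphism. In particular, $\mu_G=\mu_{G'}$.*

*(b) In both graphs, every $\delta_v$ is at most $\delta$ and no isometric cycle is longer than $2k$.*

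*(c) $\delta_G=\Phi(\delta)$ and $\delta_{G'}=\delta$.*

The construction starts with a $\delta$-hyperbolic graph with four long arms, and attaches a short path near the end of each arm. No $k$-hop neighborhood meets two of these paths, but together they create a quadruple with defect $\Phi(\delta)$. For $\delta=1$, each path adds one simplicial vertex. In that case the mechanism is the one by which clique separators can raise hyperbolicity by one [13].

## IV. Consequences

We apply the two theorems to estimation from neighborhoods and to length spaces, and then examine the hypotheses.

### A. Estimation from neighborhoods

Call a real function $F$ of finite graphs *$k$-local* if it depends only on the multiset of isomorphism types of the rooted graphs $G_v$. Every function of $\mu_G$ is $k$-local. So is the pooled output of a deterministic $k$-round message-passing network with identical initial node features.

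**Corollary 1.** *Let $k\ge260$. On the class of finite graphs with $\delta_G\le(k-7)/46$,*

$$
\delta_G^{(k)}\le\delta_G\le\tfrac{11}5\,\delta_G^{(k)}.
$$

*If $C<11/5$, no $k$-local function satisfies $F(G)\le\delta_G\le C\,F(G)$ throughout this class.*

*Proof.* By Lemma 2 and (F2), Theorem 1 applies with $\delta=\delta_G^{(k)}$. For the second claim, apply Theorem 2 with $\delta=5/2$. The two graphs have hyperbolicities $11/2$ and $5/2$, so both lie in the class, and $F$ takes the same value on them. ∎

A $k$-local function is also $k'$-local for $k'\ge k$. Hence no radius gives a factor below $11/5$ on all finite graphs.

### B. The Cartan–Hadamard theorem

In this subsection, balls carry the ambient metric. A space is *$r$-simply connected* if its fundamental group is normally generated by loops of diameter less than $r$. Coulon's theorem [4, Theorem A.1] reads as follows.

> Let $\delta\ge0$ and $\sigma>10^7\delta$. If a length space is $10^{-5}\sigma$-simply connected and its balls of radius $\sigma$ are $\delta$-hyperbolic, then it is $300\delta$-hyperbolic.

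**Corollary 2.** *Under these hypotheses, the space is $\frac{11}5\delta$-hyperbolic. The constant $11/5$ cannot be lowered, even if $10^7$ is replaced by an arbitrarily large number.*

*Proof.* Let $X$ be the space. For $\epsilon>0$, form a graph on $X$ by joining distinct points at distance less than $\epsilon$. As $X$ is a length space, the graph distance lies between $d/\epsilon$ and $d/\epsilon+1$. So defects in the graph differ by at most $1$ from the defects for $d/\epsilon$.

Put $k=\lceil\sigma/\epsilon\rceil-1$ and $\delta'=\lceil\delta/\epsilon\rceil+1$. A quadruple of perimeter at most $2k$ lies in a ball of radius $\sigma$ of $X$, so its defect in the graph is at most $\delta'$. By Coulon's theorem and (F2), isometric cycles have length at most $1200\delta/\epsilon+7$. For small $\epsilon$, Theorem 1 therefore applies and gives $\delta_X/\epsilon\le\frac{11}5\delta'+1$. Let $\epsilon\to0$.

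For optimality, take $G$ from Theorem 2 with $\delta$ a positive multiple of $5$. Let $X$ be its metric graph and put $\sigma=k/4-1$. Rounding four points in a ball of radius $\sigma$ to nearest vertices gives a quadruple of perimeter at most $2k$. By Lemma 2 and (F1), these balls are $(\delta+2)$-hyperbolic.

A closed walk of length at least $3$ that is not an isometric cycle splits along a shortcut into two shorter closed walks. So isometric cycles normally generate the fundamental group, and their lengths are at most $4\Phi(\delta)+3$. For all large $k$, the hypotheses thus hold with constant $\delta+2$, while $\delta_X\ge11\delta/5$. Let $\delta\to\infty$. ∎

### C. The role of the hypotheses

Long cycles show that the assumption on isometric cycles cannot be dropped from Theorem 1. By (F2), it is also necessary for the conclusion.

The radius must grow at least linearly with $\delta$. Consider the triangular lattice, whose vertices are the vectors in $\mathbb Z^3$ with zero sum and whose metric is the maximum norm. It is not hyperbolic, its balls are isometric subgraphs, and its only isometric cycles are triangles. For a quadruple $x,y,z,w$, put $u=x-y$ and $u'=z-w$. One of the three sums is $\|u\|+\|u'\|$, and the larger of the other two is at least

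$$
\max_\pm\|u\pm u'\|=\max_i(|u_i|+|u_i'|)\ge\tfrac23(\|u\|+\|u'\|).
$$

Hence $\delta_v\le\frac12\lfloor4k/3\rfloor$. In particular, at the radius $k=2$ used in [1], the condition $\delta_v\le1$ gives no global bound, even without long isometric cycles.

## V. Conclusion

For graphs with no isometric cycle longer than $2k$, and for $k\ge46\delta+7$, a bound $\delta$ on the geometric hyperbolicity of every node gives exactly the bound $\Phi(\delta)$ on global hyperbolicity. Neither a larger radius nor a finer statistic of the neighborhoods improves the worst-case factor $11/5$. Our condition on the radius is optimal only up to a constant factor, and we have not determined the least radius at which the bound $\Phi(\delta)$ holds.

## Appendix A: Proof of Theorem 1

Write $m=2\delta$, $M=M(m)$, $\Phi=\Phi(\delta)$ and $r=\lfloor2\Phi+\delta\rfloor+1$. Since $\Phi\le2.2\delta$, $M\le2.4\delta$ and $r\le5.4\delta+1$,

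$$
20\Phi+8r+2M+6\le92\delta+14\le2k. \tag{5}
$$

Suppose that some quadruple has defect greater than $\Phi$, and let $P$ be the least perimeter of such a quadruple. Then $P>2k$, and by minimality:

> $(\ast)$ The vertex set of any closed walk of length less than $P$ is $\Phi$-hyperbolic in the metric of $G$.

We shall find a quadruple of perimeter at most $2k$ with defect greater than $\delta$.

**Step 1: Every closed walk of length $P$ has an arc of length $2r$ that is not a geodesic.**

Suppose that all arcs of length $2r$ of such a walk are geodesics. The walk is not an isometric cycle. So it splits into two arcs $\gamma_1,\gamma_2$ from a vertex $u$ to a vertex $v$, both longer than $d(u,v)$, and hence longer than $2r$. Fix a geodesic $[u,v]$. By $(\ast)$, each set $\gamma_i\cup[u,v]$ is $\Phi$-hyperbolic.

Let $\gamma$ be either arc, and let $n$ be its length. We use the standard induction along a local geodesic to show that

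$$
(\gamma(j-r)|v)_{\gamma(j)}\le\Phi\qquad(r\le j\le n). \tag{6}
$$

For $j\ge n-r$ the product is zero. For smaller $j$, the claim at $j+r$ gives

$$
(\gamma(j+r)|v)_{\gamma(j)}=r-(\gamma(j)|v)_{\gamma(j+r)}\ge r-\Phi>\Phi.
$$

Since $(\gamma(j-r)|\gamma(j+r))_{\gamma(j)}=0$, inequality (2) gives (6) at $j$.

Taking $j=r$ yields $(\gamma_i(r)|v)_u\ge r-\Phi$, and in particular $d(u,v)\ge r-\Phi$. Let $v'\in[u,v]$ be at distance $\min(r,d(u,v))$ from $u$. Then $(v|v')_u\ge r-\Phi$, so (2) gives $(\gamma_i(r)|v')_u\ge r-2\Phi$ for $i=1,2$. The quadruple $u,\gamma_1(r),v',\gamma_2(r)$ has perimeter at most $6r\le2k$. Therefore

$$
0=(\gamma_1(r)|\gamma_2(r))_u\ge r-2\Phi-\delta>0,
$$

a contradiction.

**Step 2: Switching between two sides of a triangle.**

Let $\alpha,\beta$ be geodesics from $x$ to $z,w$, respectively, and assume that $\Pi=d(x,z)+d(z,w)+d(w,x)\le P$. Put $h=4\Phi$ if $\Pi<P$, and $h=4\Phi+2r$ if $\Pi=P$. We claim that there are integers $0\le t\le t'\le(z|w)_x$ with

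$$
(z|w)_x-t\le h+\tfrac12,\qquad d(\beta(t),\alpha(t'))+d(\alpha(t),\beta(t'))\le2(t'-t)+m. \tag{7}
$$

Let $T=\lfloor(z|w)_x\rfloor$. If $T\le h$, take $t=t'=0$. Otherwise put $t=T-h$ and $s(j)=d(\alpha(j),\beta(j))$. It suffices to find $t'\in[t,T]$ with

$$
s(t)\le t'-t\quad\text{and}\quad s(t')\le t'-t.
$$

Indeed, the quadruple $\alpha(t),\alpha(t'),\beta(t'),\beta(t)$ then has two sums that are at most $2(t'-t)$. Its perimeter is at most $4h\le2k$, so its third sum is at most $2(t'-t)+m$.

*Case 1: $\Pi<P$.* For $j\le T$, the products $(\alpha(j)|z)_x$, $(z|w)_x$ and $(w|\beta(j))_x$ are at least $j$. By $(\ast)$ and two applications of (2), $(\alpha(j)|\beta(j))_x\ge j-2\Phi$. This says that $s(j)\le4\Phi$. Take $t'=T$.

If $\Pi=P$, complete $\alpha,\beta$ to a geodesic triangle. By Step 1, it has a non-geodesic arc $J$ of length $2r$, which must have a corner in its interior. Replacing $J$ by a geodesic shortens the walk. So, by $(\ast)$, the triangle with the interior of $J$ removed is $\Phi$-hyperbolic. Both $\alpha$ and $\beta$ have length at least $T>2r$.

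*Case 2: $\Pi=P$, and the corner $x$ is not interior to $J$.* The edges of $J$ on $\alpha$ and $\beta$ form terminal segments, possibly empty, of total length at most $2r$. Remove them, and let $z',w'$ be the new endpoints. By (F1), $(z'|w')_x\ge T-2r$. The argument of Case 1, applied to $z',w'$, gives $s(j)\le4\Phi$ for $j\le T-2r$. Take $t'=T-2r$.

*Case 3: $\Pi=P$, and the corner $x$ is interior to $J$.* The ends of $J$ are $\alpha(a)$ and $\beta(b)$ with $a+b=2r$. By symmetry, assume that $a\le b$, and put $o=\alpha(a)$. For $b\le j\le T$, the three products of Case 1, taken at $o$, are at least $j-a$. Thus $(\alpha(j)|\beta(j))_o\ge j-a-2\Phi$. Since $d(o,\alpha(j))+d(o,\beta(j))\le2j$, we obtain $s(j)\le2a+4\Phi\le h$.

For $j<b$, averaging the bounds $s(j)\le2j$ and $s(j)\le s(b)+2(b-j)$ gives $s(j)\le a+b+2\Phi\le h$. Take $t'=T$. This proves (7).

**Step 3: Choosing the quadruple.**

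For a labeled quadruple $x_1,x_2,x_3,x_4$, write $d_{ij}=d(x_i,x_j)$ and

$$
A=d_{13}+d_{24}-d_{12}-d_{34},\qquad B=d_{13}+d_{24}-d_{23}-d_{41}.
$$

Among those with $A,B>2\Phi$ and perimeter $P$, choose one that minimizes $d_{12}+d_{23}$. Note that $P=d_{12}+d_{23}+d_{34}+d_{41}$.

Moving $x_1$ one step toward $x_2$ does not decrease $A$, decreases $B$ by at most $2$, and does not increase the perimeter. It also decreases $d_{12}+d_{23}$. Our choices therefore force $B\le2\Phi+2$. Moving $x_3$ toward $x_2$ gives $A\le2\Phi+2$ in the same way.

With indices modulo $4$, put $g_i=(x_{i-1}|x_{i+1})_{x_i}$. Expanding the products gives

$$
P=A+B+2\sum_i g_i,\qquad d_{i,i+1}-g_i-g_{i+1}\in\{A/2,B/2\}. \tag{8}
$$

The triangle $x_{i-1}x_ix_{i+1}$ has perimeter $P-2g_{i+2}$.

Fix geodesics for the four sides. Let $\alpha_i$ be the side at $x_i$ among $x_1x_2,\,x_3x_4$, and let $\beta_i$ be the side at $x_i$ among $x_2x_3,\,x_4x_1$, both parametrized from $x_i$. Step 2 provides integers $t_i\le t_i'\le g_i$.

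Consider an opposite pair $i,i+2$. If $g_i,g_{i+2}>0$, both triangles have perimeter less than $P$, so

$$
(g_i-t_i)+(g_{i+2}-t_{i+2})\le8\Phi+1\le4\Phi+2r.
$$

Otherwise one of the two terms vanishes, and the sum is at most $4\Phi+2r+\frac12$. With $\Sigma=\sum_it_i$, identity (8) gives

$$
P-2\Sigma\le20\Phi+8r+6. \tag{9}
$$

**Step 4: Shrinking the quadruple.**

Define

$$
p_i=d(\beta_i(t_i),\alpha_i(t_i'))-(t_i'-t_i),\qquad q_i=d(\alpha_i(t_i),\beta_i(t_i'))-(t_i'-t_i).
$$

These integers are nonnegative by the triangle inequality at $x_i$, and $p_i+q_i\le m$ by (7). Take $S$ from Lemma 3. Put $y_i=\beta_i(t_i)$ for $i\in S$, and $y_i=\alpha_i(t_i)$ for $i\notin S$.

By (8), $t_1'+t_2'\le d_{12}$. So the route from $y_1$ through $\alpha_1(t_1')$ and $\alpha_2(t_2')$ to $y_2$ has length $d_{12}-t_1-t_2+\sum_{i\in S\cap\{1,2\}}p_i$. Treating the other sides in the same way, and using the triangle inequality on the diagonals, we get

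$$
\begin{aligned}
d(y_1,y_2)+d(y_3,y_4)&\le d_{12}+d_{34}-\Sigma+M,\\
d(y_2,y_3)+d(y_4,y_1)&\le d_{23}+d_{41}-\Sigma+M,\\
d(y_1,y_3)+d(y_2,y_4)&\ge d_{13}+d_{24}-\Sigma.
\end{aligned}
$$

The new quadruple has defect at least $\frac12(\min(A,B)-M)>\Phi-M/2=\delta$. By (5) and (9), its perimeter is at most $P-2\Sigma+2M\le2k$. This contradicts $\delta_G^{(k)}\le\delta$. ∎

## Appendix B: Proof of Theorem 2

Write $m=2\delta\ge2$, $M=M(m)$ and $\Phi=\Phi(\delta)$. Choose positive integers $p,q$ with

$$
p+q=m,\qquad\min(2p,3q)=M,\qquad q\le p\le2q.
$$

For $m=2,\dots,6$, the pairs $(1,1),(2,1),(2,2),(3,2),(3,3)$ work. Allowing negative $p$ or $q$ does not change the maximum defining $M$, so adding $(3,2)$ turns a suitable pair for $m$ into one for $m+5$.

Fix a multiple $N$ of $8$ with $N\ge100k$, and put

$$
\rho=\lceil m/2\rceil,\quad\lambda=\lceil p/2\rceil+\lceil q/2\rceil,\quad\kappa=\lceil p/2\rceil-\lceil q/2\rceil,\quad I=[\kappa-p,\kappa+q].
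$$

Checking parities gives $\max(2,\rho)\le\lambda\le\delta+1$ and $\lambda+\rho\le m+1$. The interval $I$ has length $m$. It equals $[-\rho,\rho]$ if $m$ is even, and it is $[-\rho,\rho]$ shortened by one at one end if $m$ is odd.

**Step 1: An eight-point space.**

Let $Y$ be the disjoint union of four pairs $Y_i=\{a_i,b_i\}$. Put $\ell(a_i)=\lceil q/2\rceil$ and $\ell(b_i)=\lceil p/2\rceil$. Let $D_{13}=D_{31}=N+2\Phi$, and let $D_{ij}=N$ for all other $i\ne j$. For $u\in Y_i$ and $j\ne i$, set

$$
e_j(u)=\begin{cases}p&\text{if }u=b_i\text{ and }\{i,j\}\text{ is }\{1,2\}\text{ or }\{3,4\},\\ q&\text{if }u=a_i\text{ and }\{i,j\}\text{ is }\{2,3\}\text{ or }\{4,1\},\\0&\text{otherwise.}\end{cases}
$$

Define $d(a_i,b_i)=\rho$ and

$$
d(u,v)=D_{ij}+e_j(u)+e_i(v)-\ell(u)-\ell(v)\qquad(u\in Y_i,\ v\in Y_j,\ i\ne j). \tag{10}
$$

The numbers in (10) are integers within $3m$ of $N$. Moreover,

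$$
d(a_i,v)-d(b_i,v)\in\{\kappa-p,\ \kappa,\ \kappa+q\}\subseteq I\qquad(v\notin Y_i), \tag{11}
$$

and both ends of $I$ occur. Since $I\subseteq[-\rho,\rho]$ and $N$ is large, $d$ is a metric.

We claim that $\delta_Y=\delta$. For distinct points $a_i,b_i,u,v$, the two largest sums are $d(a_i,u)+d(b_i,v)$ and $d(a_i,v)+d(b_i,u)$. By (11), they differ by at most $m$, with equality for some $u,v$.

Any other quadruple of distinct points has one point in each pair. Suppose that $n$ of them are among the $b_i$. Up to a common additive constant, the three sums are

$$
2\Phi,\qquad np,\qquad(4-n)q.
$$

Let $L=\max(np,(4-n)q)$. Either $n\ge2$ or $4-n\ge3$, so $L\ge M=2\Phi-m$. Also $L\le4p\le2m+M=2\Phi+m$, because $q\le p\le2q$. Thus $|L-2\Phi|\le m$, and the defect is at most $\delta$. This proves the claim.

Let $H$ be the hull of $Y$. By Lemma 1, $\delta_H=\delta$.

**Step 2: The arms of the hull.**

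Let $U_i=B(a_i,N/4)\subseteq H$. These four balls are disjoint isometric subgraphs. Fix $i$ and write $a,b,U$ for $a_i,b_i,U_i$.

For $f\in U$ and $v,v'\notin Y_i$, we have $f(v)+f(v')\ge3N/2-6m>d(v,v')$. So every partner of $v$ is $a$ or $b$, and

$$
f(v)=\max\{d(a,v)-f(a),\ d(b,v)-f(b)\}.
$$

Put $\eta(f)=\frac12(f(a)+f(b))\ge\rho/2$ and $\xi(f)=\frac12(f(a)-f(b))$. It follows that, for $f,g\in U$,

$$
d(f,g)=\max\{|f(a)-g(a)|,|f(b)-g(b)|\}=|\eta(f)-\eta(g)|+|\xi(f)-\xi(g)|. \tag{12}
$$

Next we show that

$$
2\xi(f)\in I\qquad\text{for }f\in U\setminus\{a,b\}. \tag{13}
$$

Here $f(a),f(b)\ge1$. If $f(a)+f(b)=\rho$, then $|2\xi(f)|\le\rho-2$, and (13) holds. Otherwise $a$ has a partner $v\notin Y_i$, and (11) gives

$$
f(a)-f(b)\le d(a,v)-d(b,v)\le\max I.
$$

A partner of $b$ gives the lower bound in the same way.

At $a$ and $b$, the function $2\xi$ takes the values $-\rho$ and $\rho$. So at most one vertex of $U$ has $2\xi\notin I$, and its value is at distance $1$ from $I$. We call this vertex *exceptional*.

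**Step 3: Attaching a handle.**

Let $E$ be obtained from $U$ by adding a new path $R$ of length $\lambda$ from $a$ to $b$, called a *handle*. As $\lambda\ge\rho$, this does not change distances in $U$. We show that $E$ is $\delta$-hyperbolic.

Set $\eta=\rho/2$ on the interior of $R$. Let $\phi=1/2$ on the interior of $R$ and at the exceptional vertex, if there is one, and let $\phi=0$ elsewhere. We claim that, for distinct $u,v\in E$,

$$
0\le d(u,v)-|\eta(u)-\eta(v)|-\phi(u)-\phi(v)\le\delta. \tag{14}
$$

For $u,v\in U$, this follows from (12) and (13). Suppose that $u$ is interior to $R$, at $j$ steps from $a$ along $R$. For $v\in U$,

$$
d(u,v)-|\eta(u)-\eta(v)|=\min\{j+\rho/2+\xi(v),\ \lambda-j+\rho/2-\xi(v)\}.
$$

This lies between $1$ and $(\lambda+\rho)/2\le\delta+\frac12$. The same bounds hold if $v$ is also interior to $R$, because both vertices then lie on a cycle of length $\lambda+\rho$. In either case $\phi(u)+\phi(v)\in\{\frac12,1\}$, which proves (14).

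For four distinct vertices, the terms $\phi$ contribute equally to the three sums. The terms $|\eta(u)-\eta(v)|$ are distances on a line, which has defect zero. By (14), the remainder contributes between $0$ and $2\delta$ to each sum. Hence $\delta_E\le\delta$.

**Step 4: The two graphs.**

For each $i$, choose $c_i\in U_i$ with $d(a_i,c_i)=N/4$. Take a disjoint copy $U_i'$ of $U_i$, and join $c_i$ to its copy by an edge. Call the resulting graph $K$. Define $G$ by attaching a handle to $K$ at each pair $a_i,b_i$. Define $G'$ by attaching the handles at the copies $a_i',b_i'$ instead. By (F3) and Step 3, $\delta_K=\delta_{G'}=\delta$.

In $G$, let $x_i$ be the vertex of the $i$-th handle that is $\ell(a_i)$ steps from $a_i$, and hence $\ell(b_i)$ steps from $b_i$. By (10),

$$
d(x_i,x_j)=\min_{u\in Y_i,\,v\in Y_j}\big(D_{ij}+e_j(u)+e_i(v)\big)=D_{ij}.
$$

The three sums for this quadruple are $2N+2\Phi$, $2N$ and $2N$. So $\delta_G\ge\Phi$.

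For (a), send the handles of $G$ to the corresponding handles of $G'$, exchange each vertex of $B(a_i,N/8)\subseteq H$ with its copy, and fix all other vertices. The $k$-hop neighborhood of a moved vertex stays in one arm and its handle, if present, and does not reach the joining edge. The $k$-hop neighborhood of a fixed vertex avoids all the vertices $a_i,b_i,a_i',b_i'$. In both cases the rooted neighborhood is preserved.

**Step 5: The neighborhoods.**

By (a), it suffices to bound $\delta_v$ in $G'$. This needs an argument even though $G'$ is $\delta$-hyperbolic, because $G'_v$ carries its own path metric.

Suppose first that $v\in K$. A ball of $K$ meets $H$ in a ball or not at all, and it meets $U_i'$ in a copy of an intersection of balls of $H$ or not at all. By Lemma 1, it is an isometric subgraph. Each handle either lies entirely in $G'_v$ or contributes at most two pendant paths. Thus $G_v'$ is an isometric subgraph of $G'$ with pendant paths attached, and $\delta_v\le\delta$ by (F3).

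Now let $v$ be interior to a handle $R$, and use the notation of Steps 2 and 3 for its arm. The vertex set of $G'_v$ is $R\cup B_1\cup B_2$, where $B_1=B(a,r_1)$ and $B_2=B(b,r_2)$ are balls of $H$ contained in $U$, with $r_1,r_2\ge k-\lambda\ge\rho$. We claim that the path metric $d_v$ of $G'_v$ satisfies

$$
d\le d_v\le\max(d,m). \tag{15}
$$

Both $R\cup B_1$ and $R\cup B_2$ are isometric in $G'$. So only pairs $f\in B_1\setminus B_2$ and $g\in B_2\setminus B_1$ need attention. Neither vertex is $a$ or $b$, and (13) gives

$$
(f(b)-r_2)+(g(a)-r_1)\le f(b)-g(b)+g(a)-f(a)=2\xi(g)-2\xi(f)\le m.
$$

Choose integers $n_1\ge f(b)-r_2$ and $n_2\ge g(a)-r_1$ with $n_1+n_2=\max(d(f,g),m)$. The balls $B_1,B_2,B(f,n_1),B(g,n_2)$ of $H$ meet pairwise, so they share a vertex $w$. Join $f$ to $w$ inside $B_1$, and $w$ to $g$ inside $B_2$. This proves (15).

Consider a quadruple of $G'_v$ whose largest sum is $d_v(x,y)+d_v(z,t)$. If both terms exceed $m$, they are ambient distances by (15). The other two sums are at least their ambient values, so the defect is at most $\delta$. Otherwise, say, $d_v(x,y)\le m$. Together the other two sums are at least $2d_v(z,t)$, so the larger one is at least $d_v(z,t)$. The defect is then at most $m/2=\delta$. Hence $\delta_v\le\delta$.

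Finally, every vertex of $G$ is within $\lambda/2$ of the isometric subgraph $K$. By (F1), $\delta_G\le\delta+2\lambda\le3\delta+2$. By (F2), isometric cycles of $G$ and $G'$ have length at most $12\delta+11\le2k$. This completes (b). Theorem 1 now gives $\delta_G\le\Phi$, which completes (c). ∎
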